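# The Worst-Case Speedup of Consensus SGD with Fresh Samples on Every Lazy Symmetric Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bijral, Sarwate and Srebro bounded the error of consensus stochastic gradient descent (SGD) using the spectral gap of the network and the spectral norm $\rho^2$ of the data's second moment. We determine how far such bounds can be improved on each individual network. We assume regularized linear prediction with convex Lipschitz losses, fresh samples from one distribution, and symmetric weights with diagonal at least $1/2$.

After $T\ge\rho^{-2}$ steps, the worst-case error of the iterates, averaged over the nodes and the next $T$ steps, is $\Theta(\Psi)$ times the single-machine rate. Here $\Psi$ is the mean of explicit random-walk return probabilities. On $m$ nodes it has order $1/m+\rho^{2/3}$ for a ring, $1/m+\rho\sqrt{\log(e/\rho)}$ for a two-dimensional torus, and $1/m+\rho$ for both a three-dimensional torus and the complete graph. On vertex-transitive networks the same factor is tight for time-averaged outputs. Two networks with identical spectra can have speedups of order $m$ and $m^{2/3}$. We also obtain tight rates for intermittent and diminishing communication.

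## 1 Introduction

In consensus SGD [2], each of $m$ machines averages its iterate with those of its neighbors, using a weight matrix $P$, and takes a stochastic subgradient step. Bijral, Sarwate and Srebro [1] asked how the data distribution affects the gain from using many machines. They considered objectives

$$J(w)=\mathbb E\,\ell(w^\top x;y)+\frac\mu2\|w\|^2 \tag{1}$$

with convex $L$-Lipschitz losses and a randomly split data set. Their error bound after $T$ steps is

$$\left(\frac1m+\frac{100\sqrt{m\rho^2}\,\log T}{1-\sqrt{\lambda_2(P)}}\right)\frac{L^2\log T}{\mu T},\qquad \rho^2=\|\mathbb E\,xx^\top\|. \tag{2}$$

This bound eventually grows with $m$, even when every node has unlimited data. The authors single this out as a limitation, and address it asymptotically for smooth losses. We settle the unlimited-data case for Lipschitz losses, on every symmetric network with $P_{ii}\ge1/2$.

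**Main Results.** For each node $i$, let $\psi_i$ be the solution of

$$\psi_i=\Big[\big(I+\psi_i\rho^{-2}(I-P)\big)^{-1}\Big]_{ii},$$

and let $\Psi$ be the mean of the $\psi_i$. With fresh samples and $T\ge\rho^{-2}$, the bracket in (2) can be replaced by $O(\Psi)$ for the error averaged over nodes.

Conversely, a single hinge-type problem forces error $\Omega(\psi_iL^2/(\mu t))$ at every node of every such network, for all $t\ge\max(2,\rho^{-2})$. For time-averaged outputs we prove lower bounds with the median of the $\psi_i$, which equals $\Psi$ on vertex-transitive networks. For lazy simple random walk weights, the orders compare as follows.

| Network | Bracket in (2) | Tight factor with fresh samples |
|---|---|---|
| Ring | $1/m+m^{5/2}\rho\log T$ | $1/m+\rho^{2/3}$ |
| 2-D torus | $1/m+m^{3/2}\rho\log T$ | $1/m+\rho\sqrt{\log(e/\rho)}$ |
| 3-D torus | $1/m+m^{7/6}\rho\log T$ | $1/m+\rho$ |
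| Complete graph | $1/m+m^{1/2}\rho\log T$ | $1/m+\rho$ |

**Related Work.** Spectral-norm analysis of Lipschitz losses appears in Takáč et al. [3], who obtained the factor $1/m+\rho^2$ for centralized mini-batches of size $m$. The network lower bounds of [4, 5, 6] place different functions at different nodes, so they do not apply to a common distribution. Olshevsky [7] gave a network-dependent counterexample for a deterministic subgradient method with steps $1/\sqrt t$. For smooth strongly convex objectives, the network disappears from the leading term [8, 9].

The closest work is that of Vogels, Hendrikx and Jaggi [10]. They introduced an *effective number of neighbors*, computed from the whole spectrum of $P$, and a self-consistent equation for the rate on isotropic quadratics. Our $1/\psi_i$ is a node-by-node quantity of the same kind, with a time scale set by $\rho$. Takezawa, Koloskova and Stich [11] prove upper bounds for smooth objectives that use all the eigenvalues. We give matching bounds for a nonsmooth class on each network, and show that for this class the eigenvalues do not determine the rate.

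Our lower bounds for averaged outputs use noise-induced bias, an idea from the analysis of local SGD [12, 13]. Rakhlin, Shamir and Sridharan [14] showed that uniform averaging can cost a factor $\log T$ on one machine. Our upper bound uses Rota's martingale representation [15].

**Limitation.** The lower bounds concern consensus SGD, not all distributed algorithms. They carry over to the finite-data model of [1] for large data sets, but the upper bound requires fresh samples. The upper bound controls an average over nodes. For time-averaged outputs, our bounds match only when the median and mean of the $\psi_i$ are comparable.

## 2 Model

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to constant factors.

**Data model.** Fix $L,\mu>0$ and $0<\rho\le1$. The class $\mathcal C(\rho)$ consists of the finite-valued objectives (1), in any dimension, such that

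- $\|x\|\le1$ almost surely and $\|\mathbb E\,xx^\top\|\le\rho^2$;
- each $\ell(\cdot\,;y)$ is convex and $L$-Lipschitz.

Let $w^*$ minimize $J$, and put $\Delta(w)=J(w)-J(w^*)$.

**Network Model.** Throughout, $P$ is a symmetric stochastic matrix with $P_{ii}\ge1/2$. It is *vertex-transitive* if the permutations preserving it act transitively on the nodes. At step $t$ the network uses $P(t)=P$ with probability $\nu_t$, and $P(t)=I$ otherwise. These choices are independent of each other and of the data. This covers the full, intermittent and diminishing schemes of [1].

**Algorithm.** At step $t$, node $i$ draws an independent sample $(x_{i,t},y_{i,t})$. Starting from $w_i(1)=0$, it computes

$$g_i(t)=\ell'(w_i(t)^\top x_{i,t};y_{i,t})\,x_{i,t},\qquad w_i(t+1)=\sum_jP_{ij}(t)w_j(t)-\eta_t\big(g_i(t)+\mu w_i(t)\big).$$

Here $\ell'$ is any fixed measurable choice of subgradient. As in [1], the default step size is $\eta_t=1/(\mu t)$ and the output is $\hat w_i(T)=\frac1T\sum_{t\le T}w_i(t)$.

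**Return probabilities.** For $\nu\in[0,1]$, put $\Lambda=\nu(I-P)$ and $A_\tau=(I+\tau\Lambda)^{-1}$. Run the walk with transition matrix $I-\Lambda$ from $i$ for a geometric number of steps with mean $\tau$. It ends at $i$ with probability $(A_\tau)_{ii}$. This is continuous and nonincreasing in $\tau$, and lies in $[1/m,1]$. Hence there is a unique $\tau_i$ with

$$\psi_i(\nu):=\rho^2\tau_i=(A_{\tau_i})_{ii}. \tag{3}$$

Let $\Psi(\nu)$ be the mean of these values and $\psi_{\rm med}(\nu)$ the $\lceil m/2\rceil$-th largest. We use three elementary properties.

- **(P1)** For every $\tau\ge0$, $\psi_i$ lies between $\rho^2\tau$ and $(A_\tau)_{ii}$. This follows from monotonicity.
- **(P2)** We have $\psi_i\ge\rho/2$, so $1/2\le\tau_i\le\rho^{-2}$. Also $\psi_i\ge1/2$ if $\nu\le\rho^2$. Both follow from $\psi_i\ge1/(1+\nu\psi_i/\rho^2)$, which holds because $\Lambda\preceq\nu I$.
- **(P3)** If $\Lambda'\succeq\Lambda/K$ with $K\ge1$, then $\psi_i'\le\sqrt K\psi_i$. To see this, apply (P1) to $\Lambda'$ at $\sqrt K\tau_i$ and use $(I+\sqrt K\tau_i\Lambda')^{-1}\preceq\sqrt K A_{\tau_i}$.

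## 3 Convergence and Implications

**Theorem 1.** *Let $\eta_t=1/(\mu t)$ and $T\ge\rho^{-2}$, and suppose $\nu_t\ge\nu$ for $t\le2T$. Every problem in $\mathcal C(\rho)$ satisfies*

$$\frac1{mT}\sum_{i=1}^m\sum_{t=T+1}^{2T}\mathbb E\,\Delta(w_i(t))\le C\,\Psi(\nu)\frac{L^2}{\mu T}, \tag{4}$$

$$\frac1m\sum_{i=1}^m\mathbb E\,\Delta(\hat w_i(T))\le C\,\Psi(\nu)\frac{L^2\log(2T)}{\mu T}. \tag{5}$$

**Theorem 2.** *There is a problem in $\mathcal C(\rho)$, depending only on $\rho,L,\mu$ and with loss $L(y-u)_+$, for which the following hold for every $P$ when $\eta_t=1/(\mu t)$.*

*(a) If $t\ge\max(2,\rho^{-2})$ and $\nu_r\le\nu$ for $t/2\le r<t$, then every node satisfies*

$$\mathbb E\,\Delta(w_i(t))\ge c\,\psi_i(\nu)\frac{L^2}{\mu t}.$$

*(b) If $T\ge C\rho^{-3}$ and $\nu_t\le\nu$ for all $t$, then*

$$\frac1m\sum_i\mathbb E\,\Delta(\hat w_i(T))\ge\mathbb E\,\Delta\Big(\frac1m\sum_i\hat w_i(T)\Big)\ge c\,\psi_{\rm med}(\nu)\frac{L^2\log T}{\mu T}.$$

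For constant $\nu_t=\nu$, bound (4) is therefore tight on every network. On vertex-transitive networks all nodes have the same error, and (5) is tight for $T\ge C\rho^{-3}$, including its logarithm. A single machine has $\Psi=1$, so the worst-case speedup has order $1/\Psi$.

*Remark 1:* Equation (3) has a simple interpretation. Take $L=1$ and step size $\eta$. In $\tau$ steps, the mean loss gradient moves a node by at most $\eta\rho\tau$, while the accumulated noise has size about $\eta\sqrt{\tau(A_\tau)_{ii}}$. The two balance at $\tau_i$. The resulting displacement $\eta\psi_i/\rho$ costs up to $\eta\psi_i$ in loss.

*Remark 2:* For fixed $T$, our lower bounds also hold in the random-split model of [1], with $c$ halved, for arbitrarily large numbers $n$ of points per node. The hard distributions have finite support and rational probabilities, so they are the empirical distributions of arbitrarily large data sets. As $n\to\infty$, the $mT$ sampled points converge in total variation to independent samples, and the iterates are bounded by (6) below. Thus the lower bounds limit every guarantee that, like (2), is uniform in $n$.

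**Corollary 3.** *Let $P$ be the lazy simple random walk, let $\nu>0$, and put $\bar\rho=\min(1,\rho/\sqrt\nu)$.*

**Case (a):** *On a ring, $\Psi\asymp1/m+\bar\rho^{2/3}$.*

**Case (b):** *On a square two-dimensional torus, $\Psi\asymp1/m+\bar\rho\sqrt{\log(e/\bar\rho)}$.*

**Case (c):** *On equal-sided tori of fixed dimension at least three, on hypercubes, and on regular graphs with spectral gap bounded below, $\Psi\asymp1/m+\bar\rho$. The constants may depend on the torus dimension or the gap bound.*

A three-dimensional torus thus does as well as the complete graph, although its gap has order $m^{-2/3}$. Optimizing the weights also helps little. On a graph with Laplacian $\mathcal L$ and maximum degree $k$, every allowed $P$ has $I-P\preceq\mathcal L/2$. By (P3), no choice improves $\Psi$ by more than $\sqrt k$ over the weights $I-\mathcal L/(2k)$.

Even the full spectrum does not determine the speedup.

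**Proposition 4.** *Let $q\ge2$ be an integer, $m=q^3$, $\rho=1/m$ and $\nu=1$. There are two connected networks whose weight matrices have the same eigenvalues, with multiplicity, such that one has $\Psi\le8/m$ and the other has $\psi_i\ge m^{-2/3}/2$ at every node.*

By Theorems 1 and 2, their worst-case node-averaged errors differ by a factor $\Omega(m^{1/3})$ for large $T$. This holds both for the iterates and for the time-averaged outputs.

## 4 General Step Sizes

Call a deterministic sequence of nonnegative step sizes *admissible* if it is nonincreasing, $\eta_1\le1/\mu$ and $\eta_2\le1/(2\mu)$.

**Theorem 5.** *Let $T\ge\rho^{-2}$ and $\nu_t\le\nu$ for all $t$. Fix $P$, admissible step sizes, and deterministic weights $\omega_1,\dots,\omega_T\ge0$ summing to one. Then some problem in $\mathcal C(\rho)$ satisfies*

$$\mathbb E\,\Delta\Big(\frac1m\sum_i\sum_{t\le T}\omega_tw_i(t)\Big)\ge c\,\psi_{\rm med}(\nu)\frac{L^2}{\mu T}.$$

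*Remark:* The steps and weights may be tuned to $P$, $\rho$ and $T$. On vertex-transitive networks with constant $\nu_t$, such tuning can remove the logarithm in (5), by (4) and convexity. It can gain no more than that.

## 5 Limiting Communication

On the basis of an experiment, [1] suggested that its guarantees might extend to communication probabilities that decay polynomially. With fresh samples we obtain the exact order.

**Corollary 6.** *Let $\nu_t=\min(1,\nu_0t^{-p})$ with $\nu_0>0$ and $p\ge0$. Let $\eta_t=1/(\mu t)$ and $T\ge\max(2,\rho^{-2})$. Up to constants depending only on $p$, the supremum over $\mathcal C(\rho)$ of the left side of (4) is*

$$\Psi(\nu_T)\frac{L^2}{\mu T}.$$

*On vertex-transitive networks, the same holds for the error of $\frac1T\sum_{t=T+1}^{2T}w_i(t)$ at each node.*

*Remark:* For $p=0$, communicating a fraction $\nu$ of the time has the effect of replacing $\rho$ by $\rho/\sqrt\nu$. For $p>0$, the $1/T$ rate survives but the speedup does not. Once $\nu_T\le\rho^2$, (P2) shows that the worst-case error has the order of a single machine's, for every $m$ and $P$.

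## 6 Discussion and Implications

For Lipschitz losses and fresh samples, the network remains in the leading term of the error. What matters is how often a random walk returns to its start on a time scale of at most $\rho^{-2}$. The global mixing time can be much longer without harming the rate.

We leave open the exact rate of time-averaged outputs when the $\psi_i$ are very unequal. We also leave open the extension to arbitrary directed or time-varying networks.

## 7 Appendix

Rescaling $w$ by $L/\mu$ and $J$ by $L^2/\mu$, we assume $L=\mu=1$. Let $W_t$ and $G_t$ have rows $w_i(t)$ and $g_i(t)$. For such matrices we use the Frobenius norm and inner product, and write $\|U\|_D^2=\langle U,DU\rangle$.

For admissible steps, define

$$Q_t=I-\frac{I-P(t)}{1-\eta_t}\quad(t\ge2),\qquad \Phi_{t,s}=Q_{t-1}\cdots Q_s,\qquad \beta_{t,s}=\eta_s\prod_{s<r<t}(1-\eta_r),$$

with $Q_1=\Phi_{s,s}=I$. Since $P_{ii}\ge1/2$, the $Q_t$ are symmetric stochastic matrices. They commute with each other and with $P$. Unrolling the update gives

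$$W_t=-\sum_{s<t}\beta_{t,s}\Phi_{t,s+1}G_s,\qquad \sum_{s=t-l}^{t-1}\beta_{t,s}=1-\prod_{r=t-l}^{t-1}(1-\eta_r)\le1. \tag{6}$$

Let $F(w)=\mathbb E\,\ell(w^\top x;y)$ and $\bar g(w)=\mathbb E\,\ell'(w^\top x;y)x\in\partial F(w)$. Since $\mathbb E|u^\top x|\le\rho\|u\|$, the function $F$ is $\rho$-Lipschitz and $\|\bar g\|\le\rho$.

Put $\xi_i(t)=g_i(t)-\bar g(w_i(t))$. Condition on the communication schedule, and order these vectors by time and then by node. They are martingale differences with conditional second moments at most one.

We use Doob's maximal inequalities and the Paley–Zygmund inequality $\mathbb P(Z>\theta\mathbb EZ)\ge(1-\theta)^2(\mathbb EZ)^2/\mathbb EZ^2$, valid for $Z\ge0$ and $0<\theta<1$.

## 8 Proof of Theorem 1

The argument has three parts.

- We bound the error by the energy injected by noise minus the energy removed by averaging.
- We bound the removed energy from below by following each noise vector for about $\tau_j$ steps, where $j$ is the node that generated it.
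- We bound the remainder in terms of the $\psi_i$.

### 8.1 Energy Balance

For now let $T\ge1$ be any horizon with $\nu_t\ge\nu$ for $t\le T$. In Sections 8.1 and 8.2, expectations are conditional on the schedule.

Since $-w^*\in\partial F(w^*)$, we have $\|w^*\|\le\rho$. The convex function

$$B(w)=F(w)-F(w^*)+\langle w^*,w-w^*\rangle$$

is nonnegative, and $\Delta(w)=B(w)+\frac12\|w-w^*\|^2$. The vector $h_i(t)=\bar g(w_i(t))+w^*$ is a subgradient of $B$ at $w_i(t)$, with norm at most $2\rho$.

Let $U_t$, $H_t$ and $\Xi_t$ have rows $(t-1)(w_i(t)-w^*)$, $h_i(t)$ and $\xi_i(t)$. Then $U_1=0$, and for $t\le T$,

$$U_{t+1}=Q_tU_t-H_t-\Xi_t,\qquad \langle U_t,H_t\rangle\ge(t-1)\sum_iB(w_i(t)). \tag{7}$$

For this proof, redefine $Q_{T+1}=0$. Put $D_t=I-Q_t^2\succeq0$ and

$$S=\sum_{t=1}^{T+1}\mathbb E\|U_t\|_{D_t}^2,\qquad V=\sum_{t=1}^T\mathbb E\|\Xi_t\|^2\le mT.$$

Squaring (7) and summing gives

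$$S+2\sum_{t\le T}\mathbb E\langle U_t,H_t\rangle=V+\sum_{t\le T}\mathbb E\Big[\|H_t\|^2+2\langle(I-Q_t)U_t,H_t\rangle\Big].$$

For $3\le t\le T$ the eigenvalues of $Q_t$ lie in $[-1/2,1]$, so $(I-Q_t)^2\preceq3D_t$. By Young's inequality, the last cross term is at most $\frac\rho2\|U_t\|_{D_t}^2+24\rho m$. It vanishes for $t=1$. For $t=2$ it is at most $16\rho m$, because the rows of $U_2$ have norm at most two. Therefore

$$(1-\rho/2)S+2\sum_{t\le T}\mathbb E\langle U_t,H_t\rangle\le V+28\rho mT. \tag{8}$$

### 8.2 Energy Removed by Averaging

Let $n_j=\lceil\tau_j\rceil\le2\tau_j$. For a pair $\sigma=(j,s)$ with $s\le T$, write $\xi_\sigma=\xi_j(s)$ and define

$$t_\sigma=\min(s+1+n_j,\ T+2),\qquad f_\sigma(t)=\Phi_{t,s+1}e_j.$$

Call $\sigma$ *alive* at $t$ if $s<t<t_\sigma$. In that case put

$$k_\sigma(t)=(I-\Phi_{t_\sigma,t}^2)f_\sigma(t),$$

and otherwise put $k_\sigma(t)=0$. Finally, let

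$$K_i(t)=\sum_\sigma k_\sigma(t)_i^2,\qquad Y_t=-\sum_{\sigma\text{ alive at }t}f_\sigma(t)\xi_\sigma^\top.$$

**Lemma 7.** *We have $S\ge V-\mathcal R+\mathbb E\|U_{T+1}-Y_{T+1}\|^2$, where*

$$\mathcal R=\sum_\sigma\|f_\sigma(t_\sigma)\|^2+4\rho\sum_{t=2}^{T+1}\sum_i\sqrt{K_i(t)}.$$

*Proof.* The identity $\Phi_{r,t}D_r\Phi_{r,t}=\Phi_{r,t}^2-\Phi_{r+1,t}^2$ telescopes. For $\sigma$ alive at $t$, it gives

$$\sum_{r=t}^{t_\sigma-1}\Phi_{r,t}D_rf_\sigma(r)=k_\sigma(t),\qquad \sum_{r=s+1}^{t_\sigma-1}\|f_\sigma(r)\|_{D_r}^2=1-\|f_\sigma(t_\sigma)\|^2. \tag{9}$$

By orthogonality of the $\xi_\sigma$,

$$V':=\sum_t\mathbb E\|Y_t\|_{D_t}^2=\sum_\sigma\big(1-\|f_\sigma(t_\sigma)\|^2\big)\mathbb E\|\xi_\sigma\|^2\ge V-\sum_\sigma\|f_\sigma(t_\sigma)\|^2.$$

Now substitute $U_t=-\sum_{r<t}\Phi_{t,r+1}(H_r+\Xi_r)$ into $\sum_t\mathbb E\langle U_t,D_tY_t\rangle$. The terms containing $\Xi_r$ sum to $V'$, again by orthogonality. For $r\le s$, the matrix $H_r$ is determined before $\xi_j(s)$ is drawn, so those terms vanish. Applying (9) to the remaining terms gives

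$$\sum_t\mathbb E\langle U_t,D_tY_t\rangle=V'+\sum_{r\le T}\mathbb E\langle H_r,Z_r\rangle,\qquad Z_r=\sum_{\sigma=(j,s):\,s<r}k_\sigma(r+1)\xi_\sigma^\top.$$

Row $i$ of $Z_r$ has second moment at most $K_i(r+1)$. Hence

$$|\mathbb E\langle H_r,Z_r\rangle|\le2\rho\sum_i\sqrt{K_i(r+1)}.$$

To finish, sum the identity

$$\|U_t\|_{D_t}^2=\|U_t-Y_t\|_{D_t}^2+2\langle U_t,D_tY_t\rangle-\|Y_t\|_{D_t}^2$$

over $t$, and discard the first term on the right for $t\le T$. ∎

### 8.3 Network Error Bound

The difficulty here is that noise from a node with a long time scale can reach nodes with much shorter ones.

**Lemma 8.** *Taking expectations also over the schedule,*

$$\mathbb E\mathcal R\le56\,m\Psi T,\qquad \mathbb E\|Y_{T+1}\|^2\le3m\Psi\sqrt T/\rho.$$

*Proof.* Let $\kappa\in[0,1]$ be an eigenvalue of $I-P$. If communication occurs at $t\ge3$, the corresponding eigenvalue of $Q_t$ has absolute value at most $1-\kappa/2$. Allowing a factor two for $t=2$, independence gives

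$$\mathbb E\,\Phi_{s+l,s}^2\preceq2(I-\Lambda/2)^l\qquad(s\ge2). \tag{10}$$

For $\lambda\in[0,1]$, $\tau\ge1/2$ and $n=\lceil\tau\rceil$, we have

$$(1-\tfrac\lambda2)^n\le\frac2{1+\tau\lambda},\qquad \sum_{l<n}(1-\tfrac\lambda2)^l\le\frac{4\tau}{1+\tau\lambda},\qquad \sum_{l\ge0}(1-\tfrac\lambda2)^l\Big(\frac{\tau\lambda}{1+\tau\lambda}\Big)^2\le\frac{2\tau}{1+\tau\lambda}. \tag{11}$$

The first inequality gives $\mathbb E\|f_\sigma(t_\sigma)\|^2\le4\psi_j$. (The vector is zero if $t_\sigma=T+2$.) The second gives

$$\mathbb E\|Y_{T+1}\|^2\le\sum_j\min(T,8\tau_j\psi_j)\le\sum_j\sqrt{8T\tau_j\psi_j}\le3m\Psi\sqrt T/\rho.$$

It remains to bound $K_i(t)$. We need two facts.

First, every entry of $u=A_{\tau_i}e_i$ is at most $u_i=\psi_i$. Indeed, $u+\tau_i\Lambda u=e_i$. A maximum at $j\ne i$ would give $(\Lambda u)_j\ge0$, and hence $u_j\le0<u_i$.

Second, for $b\in\mathbb R^m$ put $b^*_j=\max_{t\le r\le T+1}|(\Phi_{r,t}^2b)_j|$. Then

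$$\|b^*\|^2\le4\|b\|^2. \tag{12}$$

This is Rota's argument [15]. Start a Markov chain $X_t,\dots,X_{T+1}$ from the uniform distribution, with transitions $Q_t,\dots,Q_T$. The sequence

$$M_r=\mathbb E[b(X_t)\mid X_r,\dots,X_{T+1}]=(\Phi_{r,t}b)(X_r)$$

is a reverse martingale, and $\mathbb E[M_r\mid X_t=j]=(\Phi_{r,t}^2b)_j$. Jensen's inequality and Doob's $L^2$ inequality give (12).

Now fix $i$ and $t$, and let $\sigma=(j,s)$ be alive at $t$. By symmetry, $k_\sigma(t)_i=\phi_{\sigma i}-\phi'_{\sigma i}$, where

$$\phi_{\sigma i}=(\Phi_{t,s+1}e_i)_j\ge0,\qquad \phi'_{\sigma i}=(\Phi_{t_\sigma,t}^2\Phi_{t,s+1}e_i)_j\ge0.$$

Split $e_i=A_{\tau_i}e_i+(I-A_{\tau_i})e_i$, and put $b^{(s)}=\Phi_{t,s+1}(I-A_{\tau_i})e_i$. Both matrices in the display are stochastic or zero. By the first fact, both numbers are therefore at most $\psi_i+(b^{(s)})^*_j$.

If $0\le\phi\le\psi+b$, then $\phi^2\le2\psi\phi+b^2$. Applying this to the larger of the two numbers gives

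$$k_\sigma(t)_i^2\le2\psi_i(\phi_{\sigma i}+\phi'_{\sigma i})+\big((b^{(s)})^*_j\big)^2.$$

Let $N_i=\sum_{\sigma\text{ alive}}(\phi_{\sigma i}+\phi'_{\sigma i})$. Sum over $\sigma$, and use (12), (10) and the third inequality of (11):

$$\mathbb EK_i(t)\le2\psi_i\,\mathbb EN_i+4\sum_{s<t}\mathbb E\|b^{(s)}\|^2\le\psi_i\,(2\mathbb EN_i+16\tau_i).$$

Each alive pair contributes at most two to $\sum_iN_i$, and at most $\sum_jn_j$ pairs are alive. Thus $\sum_iN_i\le4\sum_j\tau_j$. The arithmetic–geometric mean inequality now gives

$$\rho\sum_i\mathbb E\sqrt{K_i(t)}\le\frac12\sum_i\big[\psi_i+\rho^2(2\mathbb EN_i+16\tau_i)\big]\le13\,m\Psi.$$

Hence $\mathbb E\mathcal R\le(4+52)\,m\Psi T$. ∎

### 8.4 Combining the Bounds

Insert Lemma 7 into (8) and average over the schedule. By Lemma 8 and $\rho\le2\Psi$,

$$\tfrac12\mathbb E\|U_{T+1}-Y_{T+1}\|^2+2\sum_{t\le T}\mathbb E\langle U_t,H_t\rangle\le\mathbb E\mathcal R+29\rho mT\le114\,m\Psi T.$$

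Write $\bar B_t=\frac1m\sum_i\mathbb EB(w_i(t))$ and $\delta_t^2=\frac1m\sum_i\mathbb E\|w_i(t)-w^*\|^2$. By (7) and Lemma 8, every such horizon satisfies

$$\sum_{t\le T}(t-1)\bar B_t\le C\Psi T,\qquad \delta_{T+1}^2\le C\Psi\Big(\frac1T+\frac1{\rho T^{3/2}}\Big). \tag{13}$$

Now let $T\ge\rho^{-2}$. Applying (13) at horizons up to $2T$ proves (4).

For (5), note that $\bar B_1\le2\rho^2$ and $\delta_1\le\rho$. By (13), the sum of $\bar B_t$ over each dyadic range is at most $C\Psi$. Hence $\sum_{t\le T}\bar B_t\le C\Psi\log(2T)$, which controls $B(\hat w_i(T))$ by convexity. For the quadratic part, Minkowski's inequality gives

$$\Big(\frac1m\sum_i\mathbb E\|\hat w_i(T)-w^*\|^2\Big)^{1/2}\le\frac1T\sum_{t\le T}\delta_t\le C\sqrt\Psi\,\big(T^{-1/2}+\rho^{-1/2}T^{-3/4}\big)\le C\sqrt{\Psi/T}.$$

Adding the two parts proves (5). ∎

## 9 Proof of Theorem 2

### 9.1 The Hard Distribution

Let $c_1=2^{-17}$, $\varepsilon=c_1/2048$ and $d=\lceil8/\rho^2\rceil\le9/\rho^2$. Let $z$ be uniform on $\{\pm1/(2\sqrt d)\}^d$. Write $w=(a,v)\in\mathbb R\times\mathbb R^d$ and use the loss $(y-u)_+$. For $0<\alpha\le\rho/2$, define $\mathcal P_\alpha$ as follows.

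| Type | Probability | $x$ | $y$ |
|---|---|---|---|
| 1 | $1/2$ | $(0,z)$ | $1$ |
| 2 | $1/2-\varepsilon$ | $(\alpha,z)$ | $0$ |
| 3 | $\varepsilon$ | $(-\alpha,0)$ | $0$ |

Type 1 supplies noise in $v$. Type 2 turns this noise into an upward drift of $a$, and type 3 penalizes positive $a$.

We have $\|x\|\le1$, and the second moment is diagonal with entries at most $\rho^2$. The problem therefore lies in $\mathcal C(\rho)$.

Since $\mathbb E(z^\top v)^4\le3(\mathbb E(z^\top v)^2)^2$, Paley–Zygmund and symmetry give

$$\mathbb P\big(z^\top v<-\rho\|v\|/12\big)\ge3/32\qquad(v\ne0). \tag{14}$$

Type 1 contributes at least $1/2=J(0)$ to the objective, so $w^*=0$. Also $(-z^\top v)_+\le(-\alpha a-z^\top v)_++(\alpha a)_+$. Together with (14), this gives

$$\Delta(a,v)\ge\max\{\varepsilon\rho\|v\|/128,\ \ \varepsilon\alpha a,\ \ a^2/2\}. \tag{15}$$

The $v$-part of a stochastic loss gradient has norm at most $1/2$. Because of type 1, equality holds with probability at least $1/4$. Its mean has squared norm at most $1/(4d)\le1/32$. So at every iterate, the $v$-part $\xi^v$ of the noise satisfies

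$$\|\xi^v\|\le1,\qquad \mathbb E\big[\|\xi^v\|^2\mid\text{past}\big]\ge1/32. \tag{16}$$

### 9.2 Fluctuations at a Node

**Lemma 9.** *Run the algorithm on $\mathcal P_\alpha$ with admissible steps. Let $t\ge2$ and $0<\eta\le\min(\eta_t,1/t)$, and suppose $\nu_r\le\nu$ for $t/2\le r<t$. Then every node satisfies*

$$\mathbb P\Big(\|v_i(t)\|\ge c_1\eta\sqrt{\psi_i\min(t,\tau_i)}\Big)\ge c_1.$$

*Proof.* Put $\theta=2^{-14}$ and $n=\lceil\theta\min(t,\tau_i)\rceil\le t/2$. Either $n=1$ or $n\le2\theta\tau_i$. For $0\le l<n$, let $\zeta_l=\|\Phi_{t,t-l}e_i\|^2$. This sequence is nonincreasing, and $\zeta_0=1$.

*The schedule.* Let $M_l$ count the communications at times $t-l,\dots,t-1$. With probability at least $1/2$, we have $M_l\le2\nu l$ for all $l<n$. To see this, dominate the indicators by independent Bernoulli($\nu$) variables. Their running means form a reverse martingale, so Doob's inequality applies. Fix such a schedule.

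Let $\kappa$ be an eigenvalue of $I-P$ and put $\lambda=\nu\kappa$. The corresponding eigenvalue of $\Phi_{t,t-l}^2$ is at least $(1-4\kappa M_l)_+\ge(1-8\lambda l)_+$. Moreover,

$$\sum_{l<n}(1-8\lambda l)_+\ge\frac12\min\Big(n,\frac1{8\lambda}\Big)\ge\frac n{16(1+n\lambda)}.$$

Since $n\le\tau_i$ or $n=1$, it follows that $\sum_{l<n}\zeta_l\ge n\psi_i/16$. Let $n'\ge1$ be the number of indices $l<n$ with $\zeta_l\ge\psi_i/32$. Then $\sum_{l<n'}\zeta_l\ge n\psi_i/32$.

*The noise level.* Put $\beta_l=\beta_{t,t-1-l}$ and $\mathcal V=\sum_{l<n'}\beta_l^2\zeta_l$. For $k\le n$, (6) gives $\sum_{l<k}\beta_l\ge1-e^{-k\eta}\ge k\eta/2$. By Cauchy–Schwarz, $\sum_{l<k}\beta_l^2\ge k\eta^2/4$. Since $\zeta_l$ is nonincreasing, summation by parts yields

$$\mathcal V\ge\frac{\eta^2}4\sum_{l<n'}\zeta_l\ge\frac{\eta^2n\psi_i}{128}. \tag{17}$$

Condition also on the samples drawn before time $t-n'$. By (6), $v_i(t)=X+E$, where

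$$X=X_0-\sum_{l<n'}\sum_j\beta_l(\Phi_{t,t-l})_{ij}\,\xi_j^v(t-1-l),$$

the vector $X_0$ is fixed, and $E$ collects the mean gradients of the last $n'$ steps. If $n=1$, then $E$ is also fixed and we absorb it into $X_0$. Otherwise,

$$\|E\|\le\rho\sum_{l<n'}\beta_l\le\rho\sqrt{32n\mathcal V/\psi_i}\le8\sqrt{\theta\mathcal V}=\sqrt{\mathcal V}/16.$$

*Anti-concentration.* The squared coefficients in $X$ sum to $\mathcal V$. By (16), $\mathbb E\|X\|^2\ge\|X_0\|^2+\mathcal V/32$.

For a fixed vector $u$, a scalar $b$, and a centered vector $\xi$ with $\|\xi\|\le1$, expanding gives

$$\mathbb E\|u+b\xi\|^4\le\|u\|^4+6b^2\|u\|^2+4|b|^3\|u\|+b^4\le(\|u\|^2+4b^2)^2.$$

Iterating with Minkowski's inequality gives

$$\mathbb E\|X\|^4\le(\|X_0\|^2+4\mathcal V)^2\le128^2(\mathbb E\|X\|^2)^2.$$

By Paley–Zygmund, $\|X\|\ge\sqrt{\mathcal V}/8$ with conditional probability at least $2^{-16}$. On this event $\|v_i(t)\|\ge\sqrt{\mathcal V}/16$, and (17) completes the proof. ∎

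For part (a) of Theorem 2, take $\alpha=\varepsilon\rho$ and $\eta=1/t$. Since $t\ge\rho^{-2}\ge\tau_i$, the lemma gives

$$\mathbb P\big(\rho\|v_i(t)\|\ge c_1\psi_i/t\big)\ge c_1. \tag{18}$$

Part (a) follows from (15).

### 9.3 From Fluctuations to Bias

Let $\alpha\pi_t$ be the expected first coordinate of $-\frac1m\sum_ig_i(t)$. Only type 3 contributes negatively, so $\pi_t\ge-\varepsilon$ always.

Let $b>0$, and suppose that at least half of the nodes satisfy $\mathbb P(\rho\|v_i(t)\|\ge12b)\ge c_1$. If $\rho\|v_i(t)\|\ge12b$ and $\alpha a_i(t)\le b$, then by (14) a type 2 sample has positive loss with probability at least $3/32$. Since $\frac14\cdot\frac3{32}\cdot\frac{c_1}2=24\varepsilon$, we obtain

$$\pi_t\ge23\varepsilon-\frac1m\sum_i\mathbb P(\alpha a_i(t)>b). \tag{19}$$

For part (b), keep $\alpha=\varepsilon\rho$ and $\eta_t=1/t$. Put $\tilde a_i(t)=(t-1)a_i(t)$. Then $\tilde a(t+1)=Q_t\tilde a(t)-g^a(t)$, where $g^a(t)$ collects the first coordinates of the loss gradients.

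We claim that $\tilde a_i(t)\ge-4\alpha$ always. This is clear for $t\le3$. For the inductive step with $t\ge3$, note that $(Q_t)_{ii}\ge1/4$.

- If $a_i(t)<0$, then $g_i^a(t)\le0$, so the bound is preserved.
- If $a_i(t)\ge0$, then $\tilde a_i(t+1)\ge-\frac34\cdot4\alpha-\alpha=-4\alpha$.

Now define

$$R=\frac{c_1\psi_{\rm med}}{24},\qquad X_t=\frac\alpha m\sum_i\mathbb E\,\tilde a_i(t)+4\alpha^2\ge0.$$

By (P2), $4\alpha^2\le\varepsilon R$. For $t\ge\max(2,\rho^{-2})$, (18) allows us to use (19) with $b=2R/t$. By Markov's inequality, the average probability in (19) is at most $X_t/R$. Hence

$$X_{t+1}=X_t+\alpha^2\pi_t\ge(1-\alpha^2/R)X_t+23\varepsilon\alpha^2.$$

Since $R/\alpha^2\le C\rho^{-2}$, there is an integer $3\le t_1\le C\rho^{-2}$ such that $X_t\ge11\varepsilon R$ for all $t\ge t_1$. Thus $X_t-4\alpha^2$ is at least $10\varepsilon R$ from time $t_1$ on, and at least $-\varepsilon R$ before.

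Let $\hat a$ be the first coordinate of $\frac1m\sum_i\hat w_i(T)$. For $T\ge t_1^{3/2}$,

$$\alpha\,\mathbb E\hat a=\frac1T\sum_{t=2}^T\frac{X_t-4\alpha^2}{t-1}\ge\frac{\varepsilon R}T\big(10\log(T/t_1)-2\log t_1\big)\ge\frac{2\varepsilon R\log T}T.$$

Part (b) follows from (15) and convexity. ∎

## 10 Proof of Theorem 5

Let $\hat w$ be the output in the theorem, and put $\gamma_s=\sum_{t>s}\omega_t\beta_{t,s}$. By (6),

$$\hat w=-\sum_s\gamma_s\,\frac1m\sum_ig_i(s),\qquad 0\le\gamma_s\le\eta_s,\qquad \sum_s\gamma_s\le1.$$

Call a time $s\in\{2,\dots,T\}$ *good* if $\eta_s\ge1/(16\sqrt{sT})$ and $\nu_r\le\nu$ for $s/2\le r<s$. The next lemma makes no other assumption on the communication probabilities.

**Lemma 10.** *If $T\ge\rho^{-2}$ and $\sum_{s\text{ good}}\gamma_s\ge1/8$, then $\mathbb E\Delta(\hat w)\ge c\,\psi_{\rm med}(\nu)/T$ on some $\mathcal P_\alpha$.*

*Proof.* Take $b=c_1\psi_{\rm med}/(192T)$ and $\alpha=\sqrt b\le\rho/2$. By (6), $|a_i(s)|\le\alpha$, so $\alpha a_i(s)\le b$ always.

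At a good time, apply Lemma 9 with $\eta=1/(16\sqrt{sT})$. Since $\min(s,\tau_i)/s\ge\tau_i/T$, it gives $\rho\|v_i(s)\|\ge c_1\psi_i/(16T)$ with probability at least $c_1$. Thus (19) gives $\pi_s\ge23\varepsilon$.

The first coordinate of $\hat w$ therefore has mean

$$\alpha\sum_s\gamma_s\pi_s\ge\alpha(24\varepsilon/8-\varepsilon)=2\varepsilon\alpha.$$

By (15) and Jensen's inequality, $\mathbb E\Delta(\hat w)\ge2\varepsilon^2b$. ∎

Under the hypotheses of Theorem 5, the times $s\ge2$ that are not good have total weight at most $\sum_{s\le T}1/(16\sqrt{sT})\le1/8$. Lemma 10 therefore applies whenever $\sum_{s\ge2}\gamma_s\ge1/4$.

Otherwise, use the one-dimensional problem with $x=\rho$ and loss $(y-u)_+$, for a fixed $y>0$. Its output satisfies $\gamma_1\rho\le\hat w\le(\gamma_1+1/4)\rho$.

- If $\gamma_1\le1/2$, take $y=1$, so that $w^*=\rho$.
- If $\gamma_1>1/2$, take $y=\rho^2/4$, so that $w^*=\rho/4$.

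In both cases $|\hat w-w^*|\ge\rho/4$. Strong convexity gives $\Delta(\hat w)\ge\rho^2/32\ge\psi_{\rm med}/(32T)$. ∎

## 11 Remaining Proofs

### 11.1 Proof of Corollary 3

By (P2) we may assume $\rho^2\le\nu$. Put $s=\nu\tau$, so that $\rho^2\tau=\bar\rho^2s$.

On the $k$-dimensional torus of side $l$, the eigenvalues of $I-P$ are

$$\frac1k\sum_{j=1}^k\sin^2(\pi n_j/l)\asymp\|n\|^2/l^2,\qquad n\in\mathbb Z^k\cap(-l/2,l/2]^k.$$

The fraction of eigenvalues at most $u\in[0,1]$ thus has order $1/m+u^{k/2}$. By transitivity, $(A_\tau)_{ii}$ is the normalized trace of $A_\tau$, so

$$(A_\tau)_{ii}\asymp\frac1m+\int_0^1\frac{u^{k/2-1}}{1+su}\,du.$$

For $s\ge1$, the integral has order $s^{-1/2}$ if $k=1$, order $\log(es)/s$ if $k=2$, and order $1/s$ if $k\ge3$. Apply (P1) at $s=\bar\rho^{-4/3}$, $s=\bar\rho^{-1}\sqrt{\log(e/\bar\rho)}$ and $s=\bar\rho^{-1}$, respectively. Together with $\psi_i\ge1/m$, this gives the stated orders.

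For the other graphs,

$$\frac1{1+s}\le(A_\tau)_{ii}\le\frac1m+\frac Ks,$$

where $K$ bounds the diagonal of the pseudoinverse of $I-P$. We may take $K$ to be the inverse spectral gap. On the $k$-dimensional hypercube we may take

$$K=2^{-k}\sum_{j\ge1}\binom kj\frac kj\le4.$$

Now apply (P1) at $s=1/\bar\rho$. ∎

### 11.2 Proof of Proposition 4

Partition the nodes into $q$ blocks, and let $\Pi$ average within each block. Define

$$I-P=\tfrac14(I-\Pi)+q^{-4}\big(I-\mathbf 1\mathbf 1^\top/m\big).$$

Then $P$ is symmetric, stochastic and connected, with $P_{ii}\ge1/2$. The eigenvalues of $I-P$ are $0$, $q^{-4}$ and $\frac14+q^{-4}$. Their multiplicities are $1$, $q-1$ and $m-q$, whatever the block sizes. A node in a block of size $b$ has

$$(A_\tau)_{ii}=\frac1m+\frac{1/b-1/m}{1+\tau q^{-4}}+\frac{1-1/b}{1+\tau(\frac14+q^{-4})}.$$

With equal blocks, $b=q^2$. Applying (P1) at $\tau=q^4$ gives $\psi_i\ge q^{-2}/2$ at every node.

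For the other network, take $q-1$ singletons and one block of size at least $m/2$. In the large block, (P1) at $\tau=q^3$ gives $\psi_i\le6/m$. For a singleton, (P1) at $\tau=q^5$ gives $\psi_i\le2/q$. Hence $\Psi\le8/m$. ∎

### 11.3 Proof of Corollary 6

For the upper bounds, apply (4) with $\nu=\nu_{2T}$, and use convexity for the averaged iterate.

For the lower bounds take $\nu=\min(1,4^p\nu_T)$, which bounds $\nu_r$ for all $r\ge T/4$. Theorem 2(a) handles the iterates. For the averaged iterate, use Lemma 10 with horizon $2T$. Every time $s\in(T/2,T]$ is good and has $\gamma_s\ge1/(2T)$, so the good times have weight at least $1/4$. Convexity and transitivity transfer the bound to each node.

Finally, by (P3), both values of $\Psi(\nu)$ used here are within a factor $2^p$ of $\Psi(\nu_T)$. ∎
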